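# Interleaving Abduction and Induction: a Tight Lower Bound for Function-Free Kernel Set Subsumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** The HAIL procedure of Ray, Broda and Russo derives hypotheses by Kernel Set Subsumption, which is known to be incomplete. Two natural remedies are to enrich the background theory and to interleave abduction and induction over several layers. This paper determines how far they go for function-free definite clauses. The deciding parameter is a rooted form of treewidth, here called *open width*. Auxiliary background clauses with $w$ variables make one layer sufficient, up to equivalence, for all constant-free hypotheses of open width at most $w$. A converse is proved for every reduced, connected, constant-free clause $h$ that has no propositional atom and whose head predicate is absent from its body. For $d\le N$, there is a seed example of size $O(N)$ that $h$ covers in $d+1$ layers from a fixed background. From any background with fewer variables per clause than the open width of $h$, every $d$-layer hypothesis consistent with one fixed negative example has a clause with $\Omega(N/d)$ variables, even if predicates are invented. When $c$ counter arguments are added to $h$, the bound becomes $\Omega(\min(N,N^{c+1}/d))$ for $d\le N^{c+1}$, with a negative example of polynomial size. Both bounds are tight.

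## 1 Introduction

Inductive Logic Programming (ILP) seeks clausal hypotheses that explain examples in the light of background knowledge. Systems in the tradition of Progol [Mug95] first build a very specific ground theory from one seed example, and then search the theories that subsume it. In the HAIL procedure of Ray, Broda and Russo [RBR03], this ground theory is a *Kernel Set*, whose heads are abduced and whose bodies are deduced from the background. No body atom can therefore depend on an abduced head. The authors illustrate the resulting incompleteness with an example of Yamamoto [Yam97], and suggest interleaving the phases of HAIL in order to reach more hypotheses.

Connected Theories [KBR09] give a precise form to such interleaving. They stack Kernel Sets in *layers*, and are complete when the number of layers is unrestricted [Kim12, Tot14]. But this does not show that many layers are needed. A learner could be given auxiliary background clauses, and could return an equivalent hypothesis in place of the intended one. As shown below, these two freedoms dispose of the function-free version of Yamamoto's example.

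This paper proves a lower bound that survives both freedoms, in the setting of function-free definite clauses. Each constant-free clause is assigned an *open width*, which measures how tightly its body links the atoms that can depend on the hypothesis. Auxiliary clauses with that many variables make one layer sufficient (Theorem 1). For *regular* clauses, namely those satisfying the conditions listed in the abstract, no background with fewer variables per clause saves even one layer on suitable examples, unless the hypothesis contains a long clause (Theorem 2).

The required length is determined up to a constant factor (Theorem 3). In particular, for every $c$ and every bound on the number of variables in background clauses, there is a one-clause target for which $N^c$ layers do no better, up to a constant factor, than memorising a seed of size $O(N)$. It also follows that finite backgrounds can always make Kernel Set Subsumption complete for a class of regular clauses over a finite signature exactly when the class has bounded open width (Theorem 4). No complexity-theoretic assumption is used.

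Section 2 fixes the notation and recalls a result on networks. Section 3 defines open width and gives its dual description. Section 4 proves the completeness result, and Section 5 proves the lower bound and its consequences. Section 6 discusses earlier work, and Section 7 concludes.

## 2 Background

This section describes the learning setting and the graphs used in the construction.

The language has infinitely many constants and no other function symbols. Backgrounds and hypotheses are sets of definite clauses, and may be infinite unless stated otherwise. The *size* of a clause or theory is its number of literals. A clause is *reduced* if it $\theta$-subsumes no proper subset of itself.

A *seed* $e$ is a definite clause. As in [RBR03], it is normalised by replacing its variables with Skolem constants, which may not occur in backgrounds or hypotheses. Its body then becomes a set $F_e$ of facts, and its head becomes a ground atom $\epsilon$.

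A *negative example* $E^-$ consists of a finite set $D^-$ of ground facts and one ground denial $\leftarrow\epsilon^-$. A theory is consistent with $E^-$ exactly when it does not entail the clause $\epsilon^-\leftarrow D^-$.

### 2.1 Kernel Sets and Layers

Let $cl_B(F)$ be the set of ground atoms entailed by $B\cup F$. Let $H(M)$ be the set of heads of those ground instances of clauses in $H$ whose bodies lie in $M$. One layer applies the hypothesis once, in all possible ways, and then applies the background exhaustively.

**Definition 1 (Layered Derivability).** Given $B$, $H$ and $e$, put
$$M_0=cl_B(F_e),\qquad M_{i+1}=cl_B\big(M_i\cup H(M_i)\big).$$
Then $H$ is *$d$-derivable* from $B$ and $e$ iff $\epsilon\in M_d$.

Equivalently, $H$ clausally subsumes a finite ground definite theory $K_1\cup\dots\cup K_d$ with two properties. The body atoms of $K_i$ follow from $B\cup F_e$ and the heads of earlier layers, and $\epsilon$ follows from $B\cup F_e$ and all the heads. In one direction, the heads of $K_i$ lie in $H(M_{i-1})$ by induction. In the other, the finitely many instances of $H$ used to place $\epsilon$ in $M_d$ supply the layers.

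Thus, when $B\not\models e$, 1-derivability is Kernel Set Subsumption. For larger $d$, the ground theory is a Connected Theory with at most $d$ layers, except that consistency is treated separately here.

### 2.2 Robust Networks

The lower bound uses the following result of Blocki and Cinkoske, which builds on work of Schnitger [Sch83].

**Proposition 1 (Robust Networks [BC21, Theorem 3]).** For every $m\ge1$ there is a directed acyclic graph with $O(m)$ nodes, bounded indegree, $m$ inputs and $m$ outputs, such that the following holds. After any $s\le m$ nodes are deleted, there remain $m-s$ inputs and $m-s$ outputs with a path from each of these inputs to each of these outputs.

It may be assumed that inputs have no predecessor and that all other nodes have one or two. To arrange this, give each input a new predecessor that replaces it as an input, discard the nodes not reachable from an input, and replace larger fan-ins by binary trees. Deleting a new node does no more harm than deleting the old node to which it leads. A graph in this form will be called an *$m$-network*.

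## 3 Open Width

This section introduces the parameter that governs both main results.

Every predicate is declared *open* or *closed*, and its atoms are named accordingly. Informally, the open predicates are those that a hypothesis can affect. A background is *proper* if each of its clauses with an open body atom has an open head. A *candidate* is a constant-free definite clause with an open head.

The graph $G_h$ of a candidate $h$ has the variables of $h$ as vertices, two being adjacent when they share an atom. Variables that occur in open atoms, including the head, are *terminals*. Recall that a tree decomposition assigns a *bag* of vertices to each node of a tree, so that every vertex and every edge lies in a bag, and the bags containing any one vertex form a subtree. Every clique then lies in a bag.

**Definition 2 (Open Width).** A *$v$-decomposition* is a tree decomposition in which some leaves are marked, each marked leaf is adjacent to an unmarked node, and every unmarked bag has at most $v$ vertices. The *flap* of a marked leaf is its bag minus the bag of its neighbour. The *open width* $w(h)$ is the least $v$ such that $G_h$ has a $v$-decomposition with no terminal in any flap.

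**Definition 3 (Regular Clause).** A candidate $h$ is *regular* iff it is reduced, each of its atoms contains a variable, $G_h$ is connected, and its head predicate does not occur in its body.

The last condition still allows recursion through the background, as in Yamamoto's example.

*Example 1 (Tournaments).* Let $p$ and $r$ be open, let $edge$ be closed, and for $s\ge1$ define
$$h_s\;=\;p(X_0)\leftarrow r(X_1),\dots,r(X_s),\ \{edge(X_i,X_j)\mid 0\le i<j\le s\}.$$
A transitive tournament has no endomorphism but the identity, so $h_s$ is regular. Its variables form a clique of terminals, so $w(h_s)=s+1$. If every $r$-atom except $r(X_1)$ is removed, the graph is unchanged but the open width falls to 2. The flattened form $odd(Y)\leftarrow even(X),s(X,Y)$ of Yamamoto's hypothesis also has open width 2.

Large open width has a witness like the havens of Seymour and Thomas [ST93]. The proof below adapts Mazoit's proof of their theorem [Maz13] to graphs with terminals.

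**Proposition 2 (Haven).** Let $v<w(h)$. To each set $Z$ of at most $v$ variables one can assign a component $\beta(Z)$ of $G_h-Z$ that contains a terminal, in such a way that $Z\subseteq Z'$ implies $\beta(Z')\subseteq\beta(Z)$.

*Proof.* Call a set of vertices *narrow* if it has at most $v$ neighbours outside itself. Every flap of a $v$-decomposition is narrow. Choose a maximal family $\mathcal S$ of narrow sets such that:

1. $\mathcal S$ contains all narrow sets without terminals;
2. $\mathcal S$ contains all narrow subsets of its members;
3. no $v$-decomposition has all its flaps in $\mathcal S$.

Such a family exists, since the narrow sets without terminals satisfy these conditions.

First show that any two narrow sets outside $\mathcal S$ *touch*, meaning that they intersect or are joined by an edge. Suppose $C_1$ and $C_2$ do not. By passing to subsets, assume that each is minimal among the narrow sets outside $\mathcal S$. Then $\mathcal S\cup\{C_1\}$ satisfies conditions 1 and 2, so some $v$-decomposition $(V_t)$ has all its flaps in this family. Flaps are disjoint and $C_1\neq\emptyset$, so $C_1$ is the flap of exactly one leaf $x$.

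Let $S$ be a smallest set outside $C_1\cup C_2$ that meets every path from $C_1$ to $C_2$. Let $X$ be the union of the components of $G_h-S$ that meet $C_1$, and let $Y$ be the union of the others. By Menger's theorem there are $|S|$ paths from $C_1$ to $C_2$ whose interiors are disjoint and avoid $C_1\cup C_2$. Each contains exactly one $s\in S$. Let $Q_s$ be the part of that path from its second vertex to $s$. Then $Q_s$ meets $V_x$, and $Q_s-s\subseteq X\setminus C_1$.

Form $V'_t$ by removing $X$ from $V_t$ and adding each $s\in S$ for which $t$ lies on the shortest tree path from $x$ to a bag containing $s$. This gives a tree decomposition of $G_h-X$ with $S\subseteq V'_x$. If $s$ is newly added at $t$, then the connected set $Q_s$ meets $V_t$, necessarily in a vertex of $X\setminus C_1$. The $Q_s$ are disjoint, so $|V'_t|\le|V_t\setminus C_1|$. In particular $|V'_x|\le v$, and $x$ can be unmarked. No other marked leaf gains a vertex, and its new flap is a subset of its old one.

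Do the same for $C_2$ and $G_h-Y$, and join the two newly unmarked nodes by an edge. The result is a $v$-decomposition of $G_h$ whose flaps are narrow subsets of members of $\mathcal S$. This contradicts conditions 2 and 3.

Now let $|Z|\le v$. Take the star with centre bag $Z$ and one marked leaf for each component of $G_h-Z$, holding that component and its neighbours. Its flaps are the components, so one of them lies outside $\mathcal S$. Call it $\beta(Z)$. It contains a terminal by condition 1. If $Z\subseteq Z'$, then $\beta(Z')$ is connected, avoids $Z$ and touches $\beta(Z)$, so it lies within $\beta(Z)$. ∎

## 4 Completeness for Bounded Open Width

This section shows that a fixed addition to the background removes the need for further layers when the open width is bounded. The hypothesis evaluates the flaps, which involve only closed atoms, and the background does the rest.

**Theorem 1 (Completion of Kernel Set Subsumption).** Let $\Sigma$ be a finite set of predicates and let $w\ge0$. There is a finite theory $U_w$, with at most $w+3$ variables per clause, that has the following property. For every finite set $H$ of candidates over $\Sigma$ of open width at most $w$, there is a finite theory $H'$ such that, for all proper backgrounds $B$ and seeds $e$ over $\Sigma$, the following are equivalent:

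1. $B\cup H\models e$;
2. $B\cup U_w\cup H'\models e$;
3. $H'$ is 1-derivable from $B\cup U_w$ and $e$.

If $U_w$ may be infinite, or may depend on $H$, then $w$ variables per clause suffice.

*Proof.* Take new predicates $aux_0,\dots,aux_w$, where $aux_a$ has arity $a+1$. A *pattern* is a triple $\sigma=(\alpha_0,\alpha_1,\alpha_2)$ in which each $\alpha_i$ is either an open $\Sigma$-atom over $X_1,\dots,X_w$, or an atom $aux_a(\Lambda_i,\bar Z)$ with $\bar Z$ drawn from $X_1,\dots,X_w$. For each pattern, take a new predicate $use_\sigma$ and place in $U_w$ the clause
$$\alpha_0\leftarrow\alpha_1,\ \alpha_2,\ use_\sigma(\Lambda_0,\Lambda_1,\Lambda_2).$$

For each $h\in H$, fix a $w$-decomposition with no terminal in a flap. Rewrite $h$ in two steps, using auxiliary predicates that each have one defining clause.

First, for each marked leaf, fold the atoms that meet its flap into one auxiliary atom, whose arguments are the variables that the leaf shares with its neighbour. All the folded atoms are closed. Fold each remaining closed atom into an auxiliary atom on its own variables.

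Second, delete the marked leaves. Assign each body atom to a bag that contains its variables, and root the tree at a bag containing the head variables. For each other node, define an auxiliary predicate on the variables it shares with its parent. The defining body consists of the atoms assigned to the node and the auxiliary atoms of its children. At the root, do the same using the head of $h$. Split any body with more than two atoms by means of further auxiliary predicates on the same bag.

Unfolding these non-recursive definitions returns $h$, so the rewriting preserves entailment of $\Sigma$-clauses in the presence of $B$. Write each auxiliary predicate of arity $a$ as $aux_a(\lambda,\cdot)$, with its own label constant $\lambda$. Every clause obtained either has a closed, possibly empty, body, or is a pattern with labels substituted for the $\Lambda_i$. Put clauses of the first kind into $H'$. For each clause of the second kind, put the corresponding $use_\sigma$ fact into $H'$. Then statements 1 and 2 are equivalent.

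Since $B$ is proper, every derivable closed $\Sigma$-atom already lies in $M_0$. Bodies in $H'$ contain only such atoms, so $H'(M_1)=H'(M_0)$. Hence $M_1$ is the least model of $B\cup U_w\cup H'\cup F_e$, and statements 2 and 3 are equivalent.

For the last claim, instantiate the $\Lambda_i$ in $U_w$ with all non-Skolem constants, or with just those in $H'$. ∎

## 5 Incompleteness below the Open Width

This section proves the lower bound. Fix a finite set $\Sigma$ of predicates, and let $k$ be the greatest arity of its open predicates. For $c\ge0$, let $h^c$ be obtained from $h$ by appending the same $c$ new variables to every open atom. Thus $h^0=h$. Constants hidden by asymptotic notation depend only on $\Sigma$, $h$ and $c$.

**Theorem 2 (Lower Bound).** For each $c\ge0$ there is a finite proper background $B_c$ such that the following holds for every regular clause $h$ over $\Sigma$ and all integers $P,b,L\ge1$. Put $d=Pb^c-1$. There are a seed $e$ of size $O(PL+b)$ and a negative example $E^-$ of size $O(b^{3kc}+b)$, the latter independent of $P$ and $L$, such that:

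**(a)** $h^c$ is $(d+1)$-derivable from $B_c$ and $e$, and $B_c\cup\{h^c\}$ is consistent with $E^-$.

**(b)** Let $B$ be any background with fewer than $w(h)$ variables per clause, and let $H$ be any hypothesis with at most $L$ variables per clause. If $H$ is $d$-derivable from $B$ and $e$, then $B\cup H$ is inconsistent with $E^-$.

In part (b), $B$ and $H$ may be infinite, may use new predicates of any arity, and may be chosen after seeing $e$ and $E^-$. The background $B$ need not be proper or related to $B_c$.

The seed consists of many copies of $h$ connected by robust networks. The proof maintains a map from the seed to the negative example that preserves every fact but one. Against background clauses, this fault can be hidden indefinitely inside one copy of $h$. Against a hypothesis clause, it must retreat through a network to another copy, at the cost of one layer.

### 5.1 The Learning Task

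Write $w=w(h)$ and $T=b^c$. Increasing $L$ if necessary, assume that $L\ge\max(w,k+1)$. A number $t<T$ is identified with its $c$-tuple of base-$b$ digits. When $c=0$, the only such number is 0, represented by the empty tuple.

**The background.** Let $q$ be a new open predicate, and let all other new predicates be closed. Below, $\bar X,\bar Y,\bar Z$ have length $k$, $\bar I$ has length $c$, and $\bar V$ has the arity of $p$ in $\Sigma$. The theory $B_c$ contains these clauses for every open $p\in\Sigma$ and every $0\le j<c$:

$$
\begin{aligned}
q(\bar X,\bar I)&\leftarrow and(\bar X,\bar Y,\bar Z),\ q(\bar Y,\bar I),\ q(\bar Z,\bar I)&&(1)\\
p(\bar V,\bar I)&\leftarrow in_p(\bar V,\bar Y),\ q(\bar Y,\bar I)&&(2)\\
q(\bar X,\bar I)&\leftarrow out_p(\bar X,\bar V,\bar Y),\ p(\bar V,\bar I),\ q(\bar Y,\bar I)&&(3)\\
q(\bar X,Lo,\dots,Lo)&\leftarrow next(\bar X,\bar Y),\ min(Lo)&&(4)\\
q(\bar X,I_1,\dots,I_j,J',Lo,\dots,Lo)&\leftarrow next(\bar X,\bar Y),\ q(\bar Y,I_1,\dots,I_j,J,Hi,\dots,Hi),\\
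&\qquad succ(J,J'),\ min(Lo),\ max(Hi)&&(5)
\end{aligned}
$$

Clause (4) starts the counter and clauses (5) increment it. Note that $B_0$ has at most $3k$ variables per clause.

**The seed.** Let $r$ be the number of open atoms of $h$, including the head. Put $n=3L+2$ and $m=nrw$. There are $P$ *levels*, numbered from 0, each with an $m$-network and $n$ *gates*. A gate $g$ owns:

- a *top* node $x_g$;
- a constant $\xi^g$ for each variable $\xi$ of $h$;
- a *port* for each open atom of $h$, consisting of $w$ nodes $y_1,\dots,y_w$.

The outputs of each network are divided among the ports on its level, with $w$ outputs for each port. The inputs on level $j$ are divided equally among the gates on level $j-1\bmod P$, which are said to *feed* them. Every node $x$, in a gate or a network, is named by its own $k$-tuple $\bar x$ of distinct constants. There are also $b$ digit constants.

The set $D^+$ contains the following facts.

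- The digit facts $min(0)$, $max(b-1)$ and $succ(i,i+1)$ for $i<b-1$.
- For each network node $x$ with predecessors $y$ and $z$, possibly equal, the fact $and(\bar x,\bar y,\bar z)$.
- For each input $x$ fed by $g$, the fact $next(\bar x,\bar x_g)$ if $x$ is on level 0, and $and(\bar x,\bar x_g,\bar x_g)$ otherwise.
- For each port with outputs $o_1,\dots,o_w$, the facts $and(\bar y_i,\bar o_i,\bar y_{i+1})$ for $1\le i\le w$, where $y_{w+1}$ means $o_w$.
- For each gate $g$ and each atom $A=p(\bar\xi)$ of $h$, one fact $F(g,A)$. This is $p(\bar\xi^g)$ if $A$ is closed, $in_p(\bar\xi^g,\bar y_1)$ if $A$ is an open body atom, and $out_p(\bar x_g,\bar\xi^g,\bar y_1)$ if $A$ is the head. Here $y_1$ is the first node of the port of $A$ at $g$.

Each node supplies the first $k$ arguments of exactly one fact, called its *defining fact*. Fix a gate $g^*$ on level $P-1$, and put $\epsilon=q(\bar x_{g^*},T-1)$. The seed $e$ is $\epsilon\leftarrow D^+$ with every constant replaced by a variable. The constants of $D^+$ are therefore regarded as the Skolem constants of $e$. The size of $e$ is $O(PL+b)$.

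**The negative example.** Its constants are copies of the digits, the residues modulo $T+1$, and the triples $\langle\xi,u,\tau\rangle$. In a triple, $\xi$ is a variable of $h$, $u$ is a set of evenly many atoms of $h$ that contain $\xi$, and $0\le\tau\le T$. The *value* $val(\bar x)\in\{0,\dots,T\}$ of a $k$-tuple of residues is its sum modulo $T+1$.

A *lift* of *height* $\tau$ of an atom $A$ of $h$ is obtained by replacing each variable $\xi$ of $A$ with a triple $\langle\xi,u_\xi,\tau\rangle$. Its *count* is the number of variables $\xi$ of $A$ with $A\in u_\xi$. The lift is *faulty* if $A$ is a body atom and the count is odd, or if $A$ is the head and the count is even.

If one set $u_\xi$ is chosen for each variable of $h$, then the counts of all the atoms sum to $\sum_\xi|u_\xi|$, which is even. Hence *at least one of the resulting lifts is faulty*.

The set $D^-$ contains the digit facts and the facts in the following table. Here $\bar x,\bar y,\bar z$ range over $k$-tuples of residues, and $p(\bar a)$ ranges over the lifts of atoms $A$ of $h$, with $\tau$ denoting the height.

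| Fact | Condition |
|---|---|
| $and(\bar x,\bar y,\bar z)$ | $val(\bar x)\ge\min(val(\bar y),val(\bar z))$ |
| $next(\bar x,\bar y)$ | $val(\bar x)\ge\min(T,val(\bar y)+1)$ |
| $p(\bar a)$, for $A$ closed | the lift is not faulty |
| $in_p(\bar a,\bar y)$, for $A$ an open body atom | if the lift is faulty, then $val(\bar y)\le\tau$ |
| $out_p(\bar x,\bar a,\bar y)$, for $A$ the head | $val(\bar x)\ge\tau$, and if the lift is faulty, then $val(\bar y)\le\tau$ |

Finally, put $\bar z_0=(T-1,0,\dots,0)$ and $\epsilon^-=q(\bar z_0,T-1)$. The size of $E^-$ is $O(T^{3k}+b)$.

*Proof of Theorem 2(a).* First show, by induction on $i=tP+j$, that $q(\bar x_g,t)\in M_{i+1}$ for each gate $g$ on level $j$. For every input $x$ on level $j$, the atom $q(\bar x,t)$ lies in $M_i$. This follows from (4) when $i=0$, and otherwise from the induction hypothesis with (1) or (5). By (1), the same holds for all network and port nodes on that level. By (2), the body of the instance of $h^c$ at $g$ and $t$ lies in $M_i$. Its head and (3) then give $q(\bar x_g,t)\in M_{i+1}$. Thus $\epsilon\in M_{PT}=M_{d+1}$.

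For consistency, extend $D^-$ to an interpretation $\mathcal M$ by adding:

- $q(\bar x,t)$ whenever $t<val(\bar x)$;
- $p(\bar a,t)$ whenever $p(\bar a)$ is a lift of an open body atom that is not faulty or has height greater than $t$;
- all ground atoms with the head predicate of $h^c$, except those $p(\bar a,t)$ for which $p(\bar a)$ is a non-faulty lift of the head with height at most $t$.

Clauses (1), (2), (4) and (5) hold in $\mathcal M$ directly from the table. If the body of an instance of (3) holds, then $t<\tau$. For a faulty lift this is because $t<val(\bar y)\le\tau$, and otherwise it is because $p(\bar a,t)\in\mathcal M$. Since $\tau\le val(\bar x)$, the head holds too.

Suppose that an instance $h^c\theta$ is false in $\mathcal M$. Its head is a non-faulty lift of some height $\tau$, with a counter $t\ge\tau$. Each variable $\xi$ of $h$ is sent by $\theta$ to a triple, whose first component will be written $\xi\pi$. As $G_h$ is connected, all these triples have height $\tau$, so none of the body lifts is faulty either.

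Moreover $h\pi\subseteq h$. Since $h$ is reduced, $h\pi=h$, and so $\pi$ permutes the variables and the atoms of $h$. Therefore $\theta$ selects one set $u_\xi$ for each variable, with no faulty lift, which is impossible. Hence $\mathcal M$ is a model of $B_c\cup\{h^c\}\cup D^-$, and it omits $\epsilon^-$. ∎

### 5.2 Moving the Fault

This subsection constructs the partial maps that prove part (b).

An *assignment* $\phi$ sends the digits of $D^+$ to their copies, node constants to residues, and each $\xi^g$ to a triple with first component $\xi$, using one common height for each gate. It thereby gives a value to every node, and a lift to every atom at every gate. It *satisfies* a fact of $D^+$ if the image of that fact lies in $D^-$.

**Definition 4 (Located Assignment).** Let $\tau<T$. A *$(g,A,\tau)$-assignment* is an assignment in which $g$ has height $\tau$, every node has value at least $\tau$, the atom $A$ is the only faulty atom at $g$, and every fact other than $F(g,A)$ is satisfied. Its *rank* is $\tau P+j$, where $j$ is the level of $g$.

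**Proposition 3 (Shifting the Fault).** Let $\phi$ be a $(g,A,\tau)$-assignment, and let $C$ be a connected set in $G_h$ that meets the atoms $A$ and $A'$. Then some $(g,A',\tau)$-assignment differs from $\phi$ only on constants $\xi^g$ with $\xi\in C$.

*Proof.* By following a path in $C$, it suffices to treat distinct atoms that share a variable $\xi\in C$. Replace $u_\xi$ at $g$ by its symmetric difference with $\{A,A'\}$. This makes $A'$ the only faulty atom at $g$. Only facts of the form $F(g,\cdot)$ are affected. Those of non-faulty atoms are satisfied, since $x_g$ has value at least $\tau$. ∎

Let $W$ be a set of constants of $D^+$. A network output is *$W$-good* if at least $m-L$ inputs reach it by paths in its network whose nodes have no constant in $W$. If $|W|\le L$, then by Proposition 1 at most $|W|$ outputs of each network fail to be $W$-good.

The *shadow* $Z_g(W)$ is the set of variables $\xi$ for which one of the following holds:

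- $\xi^g\in W$;
- $\xi$ is the $l$-th argument of an open atom, and $W$ contains the $l$-th constant of some node in that atom's port at $g$.

Each constant contributes at most one variable, so $|Z_g(W)|\le|W|$.

Call $W$ *admissible at $g$* if $|W|\le L$, $|Z_g(W)|<w$, and every port of $g$ has a $W$-good output. Subsets of admissible sets are admissible. Every set with fewer than $w$ elements is admissible, since each port has $w$ outputs. Let $\beta$ be given by Proposition 2 with $v=w-1$.

**Definition 5 (Position).** A *position of rank $i$* is the restriction of a $(g,A,\tau)$-assignment of rank $i$ to a set $W$, where $W$ is admissible at $g$ and $A$ has a variable in $\beta(Z_g(W))$.

**Proposition 4 (Extension of Positions).** Let $f$ be a position of rank $i$ with domain $W$, and let $W'\supseteq W$ be a set of constants of $D^+$.

1. Every restriction of $f$ is a position of rank $i$.
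2. Every fact of $D^+$ whose constants lie in $W$ is mapped by $f$ into $D^-$.
3. If $|W'|<w$, then $f$ extends to a position of rank $i$ on $W'$.
4. If $|W'|\le L$ and $i\ge1$, then $f$ extends to a position of rank $i-1$ on $W'$.

*Proof.* Let $f$ come from the $(g,A,\tau)$-assignment $\phi$, and put $C=\beta(Z_g(W))$. No constant $\xi^g$ with $\xi\in C$ lies in $W$, so shifting the fault within $C$ leaves $f$ unchanged.

Part 1 holds because shrinking $W$ can only enlarge $C$. Part 2 holds because $F(g,A)$ has a constant outside $W$. For part 3, the set $W'$ is admissible and $\beta(Z_g(W'))\subseteq C$. Shift the fault to an atom that meets $\beta(Z_g(W'))$, and restrict to $W'$.

Part 4 is proved in three steps.

*Choosing an exit.* The set $C$ contains a terminal $\xi$, say the $l$-th argument of the open atom $A'$. Shift the fault to $A'$. Since $\xi\notin Z_g(W)$, no node $y_1,\dots,y_w$ in the port of $A'$ at $g$ has its $l$-th constant in $W$. By admissibility, this port has a $W$-good output $o_s$.

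*Choosing a gate.* Let $j$ be the level of $g$. Among the gates on level $j-1\bmod P$, discard $g$ if it is present, and discard those that:

- feed no input that reaches $o_s$ by a path avoiding $W$;
- have a constant of $W'$ in their top node, ports or copies of variables;
- have a port with no $W'$-good output.

Each item discards at most $L$ gates. As $n=3L+2$, some gate $g'$ remains. The set $W'$ is admissible at $g'$, and $Z_{g'}(W')=\emptyset$.

*Changing the assignment.* Consider the chain of nodes that begins $y_1,\dots,y_s,o_s$ and continues backwards, along a path avoiding $W$, to an input fed by $g'$. Give each node of the chain the value $\tau$ by altering its $l$-th constant. Put $\tau'=\tau$ if $j\ge1$, and $\tau'=\tau-1$ if $j=0$. Since $i\ge1$, this number is non-negative. Give $x_{g'}$ the value $\tau'$, and send $\eta^{g'}$ to $\langle\eta,\emptyset,\tau'\rangle$ for every variable $\eta$.

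No constant of $W$ has changed its image. No value has increased, and all values are at least $\tau'$. At $g'$ every count is zero, so the head is the only faulty atom and the facts of the body atoms are satisfied. The facts not of the form $F(g',\cdot)$ are checked as follows.

- The fact $F(g,A')$ is satisfied, since $y_1$ has value $\tau$ and $x_g$ is unchanged.
- The defining fact of each chain node is satisfied. It is either an $and$ fact with another argument of value $\tau$, or a $next$ fact whose second argument has value $\tau-1$.
- Every other fact was satisfied before the chain was altered. Its triples and the node it defines, if any, are unchanged. Each condition in the table survives a decrease in $val(\bar y)$ or $val(\bar z)$.

The result is a located assignment with its fault at the head of $g'$, and its rank is $i-1$. Since $G_h$ is connected, $\beta(\emptyset)$ contains every variable. The restriction to $W'$ is therefore a position. ∎

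*Proof of Theorem 2(b).* Let $M_i$ be the sets of Definition 1 for $B$, $H$ and $e$, and let $M^-$ be the least model of $B\cup H\cup D^-$. Let positions act as the identity on constants outside $D^+$. Neither $B$ nor $H$ mentions a constant of $D^+$. So a position that covers the $D^+$-constants of a ground instance of one of their clauses maps it to another instance of that clause.

The claim is that $f(\alpha)\in M^-$ whenever $\alpha\in M_i$ and $f$ is a position of rank $i$ covering the $D^+$-constants of $\alpha$. By Proposition 4(1), the domain of $f$ may be taken to consist of exactly those constants. Use induction on $i$, and then on the length of the $B$-derivation that places $\alpha$ in $M_i$.

- If $\alpha\in D^+$, apply Proposition 4(2).
- If $\alpha\in M_{i-1}$, then $f$ is also a position of rank $i-1$, by Proposition 4(4) with $W'=W$.
- If $\alpha$ is the head of an instance of $H$ with its body in $M_{i-1}$, then this instance has at most $L$ constants of $D^+$. Extend $f$ to them by Proposition 4(4). By induction the image of the body lies in $M^-$, and therefore so does $f(\alpha)$.
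- If $\alpha$ is the head of an instance of $B$ whose body was derived earlier in $M_i$, then this instance has fewer than $w$ constants of $D^+$. Argue in the same way with Proposition 4(3).

It remains to find a position that covers $\epsilon$. Send $\bar x_{g^*}$ to $\bar z_0$, and give every other node the value $T$. Give $g^*$ height $T-1$ and every other gate height $T$, and take all sets $u$ to be empty. By the table, every fact except possibly the head fact of $g^*$ is satisfied. This is a located assignment of rank $(T-1)P+P-1=d$.

The atom $\epsilon$ has at most $k+1\le L$ constants. Their shadow is empty, and none belongs to a network. Restricting to them gives a position $f$ of rank $d$ with $f(\epsilon)=\epsilon^-$. Hence $\epsilon\in M_d$ implies $\epsilon^-\in M^-$. ∎

### 5.3 Consequences

Taking $c=0$, $b=1$, $P=d+1$ and $L=\lceil N/d\rceil$ gives the separation of $d$ from $d+1$ layers stated in the abstract. If $w(h)>3k$, then $B_0$ is itself among the backgrounds in part (b). If $w(h)\ge3k$, then Theorem 1 extends $B_0$ to a background with $w(h)$ variables per clause for which one layer and one fixed hypothesis suffice. The restriction on $B$ in part (b) is then the weakest possible.

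The next result shows that the exchange between layers and clause length is also optimal.

**Theorem 3 (Tight Trade-off).** Let $h$ be regular, let $c\ge0$ and $1\le d\le N^{c+1}$, and put $\ell=\min(N,N^{c+1}/d)$.

1. There are a seed $e$ of size $O(N)$ entailed by $B_c\cup\{h^c\}$, and a negative example $E^-$ of size polynomial in $N$ consistent with that theory, for which the following holds. If $B$ has fewer than $w(h)$ variables per clause, $H$ is $d$-derivable from $B$ and $e$, and $B\cup H$ is consistent with $E^-$, then some clause of $H$ has more than $\ell/3$ variables.
2. Let $e$ be any seed of size $O(N)$ that is over the predicates of $B_c\cup\{h^c\}$ and is entailed by it. Then this theory entails a finite hypothesis that is $d$-derivable from the empty background and $e$, and has $O(\ell)$ literals and variables per clause.

*Proof.* For part 1, apply Theorem 2 with $b=N$, $P=\lceil(d+1)/N^c\rceil$ and $L=\lceil N/P\rceil$. Then $Pb^c-1\ge d$, and allowing more layers preserves derivability. Also $P\le N+1$, so $PL=O(N)$. Finally $P\le1+2d/N^c$, so $L\ge\ell/3$.

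For part 2, the hypothesis $\{e\}$ achieves $O(N)$, so it remains to achieve $O(N^{c+1}/d)$. Take a forward derivation of $\epsilon$ from $F_e$ by $B_c\cup\{h^c\}$ in which no atom is repeated and every derived atom except $\epsilon$ is used.

By induction, the counter of every $q$-atom consists of constants of $F_e$. An atom derived by (1)–(5) is determined by a fact of $F_e$ and such a counter. The same is true of an atom other than $\epsilon$ derived by $h^c$, since it can be used only in (3). The derivation therefore has $O(N^{c+1})$ steps.

Cut it into at most $d$ consecutive blocks of $O(N^{c+1}/d)$ steps. For each derived atom $\alpha$, form the clause with head $\alpha$ whose body lists the premises used in its block but not derived there. This clause follows from the constant-free theory $B_c\cup\{h^c\}$, and so does the result of replacing its constants by variables. Let $H$ consist of these generalised clauses. By induction, the atoms of the $i$-th block lie in $M_i$. ∎

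With $d=N^c$, some clause needs $\Omega(N)$ variables, and so is within a constant factor of the seed itself in length. By Example 1, this can be arranged against any fixed bound on the variables of background clauses, without changing $\Sigma$ or $B_c$.

The case $d=1$ also separates the two semantics of [RBR03]. The fixed theory $B_0\cup\{h\}$ is derivable by Kernel Generalisation from $B_0$ and each seed constructed above. Indeed, it entails $\epsilon\leftarrow F_e$, while $F_e$ lies in the antecedent of the Kernel and $\{\epsilon\}$ is one of its disjuncts. For $w(h)>3k$, Kernel Set Subsumption needs a hypothesis of linear length on the same tasks.

The results combine into a classification of hypothesis languages.

**Definition 6 (Completion).** Let $\mathcal C$ be a class of candidates over $\Sigma$. A background $B'$ is a *$d$-completion* of $B$ for $\mathcal C$ iff, for every $h\in\mathcal C$, there is a finite $H'$ such that the following hold for all seeds $e$ over $\Sigma$ and the predicates of $B$:

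- if $B\cup\{h\}\models e$, then $H'$ is $d$-derivable from $B'$ and $e$;
- if $B'\cup H'\models e$, then $B\cup\{h\}\models e$.

**Theorem 4 (Classification).** For a class $\mathcal C$ of regular clauses over a finite set of predicates, the following are equivalent:

1. $\mathcal C$ has bounded open width;
2. every finite proper background has a finite 1-completion for $\mathcal C$;
3. every finite proper background has a finite $d$-completion for $\mathcal C$, for some $d$.

*Proof.* Statement 1 implies statement 2 by Theorem 1, and statement 2 implies statement 3 trivially. Suppose that the open width is unbounded and that $B'$ is a finite $d$-completion of $B_0$. Choose $h\in\mathcal C$ whose open width exceeds the number of variables in every clause of $B'$. Let $L$ bound the number of variables in the clauses of the corresponding $H'$. Apply Theorem 2 with $c=0$, $b=1$ and $P=d+1$. By part (a), $H'$ is $d$-derivable from $B'$ and $e$. By part (b), $B'\cup H'$ entails $\epsilon^-\leftarrow D^-$. But $B_0\cup\{h\}$ does not, which is a contradiction. ∎

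## 6 Related Work

The closest work concerns the completeness of Kernel Sets and their extensions. Yamamoto's example [Yam97] is used in [RBR03] to show that a particular hypothesis is not derivable from a particular background, and Kernel Sets are extended to general clauses in [RBR04]. Connected Theories were introduced in [KBR09], and shown to be complete under entailment in [Kim12] and under subsumption in [Tot14]. These completeness results place no bound on the number of layers. Theorem 2 shows that no such bound can be imposed, even if the hypothesis is re-expressed and the background is replaced by any sufficiently narrow theory. Theorem 3 gives the price of imposing one.

The representation of clauses by facts in Theorem 1 is taken from abductive encodings of ILP [CRL10] and from Meta-Interpretive Learning [MLT15]. Splitting a clause along a tree decomposition is also standard [DKV02]. Cropper and Tourret [CT20] show that certain fragments of metarules have no finite reduction under derivation. That result concerns the derivation of clause schemes, whereas Theorem 2 constrains every hypothesis that classifies two given examples correctly.

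Positions are a form of the existential pebble game of Kolaitis and Vardi [KV95]. The even sets $u_\xi$ and the argument from reducedness follow Atserias, Bulatov and Dalmau [ABD07], and are related to the construction of [CFI92]. It is shown in [ABD07] that the treewidth of a core is the exact threshold for bounded-variable Datalog. That bound does not suffice here, since a learner may put $h$ itself into its hypothesis and use it in $d$ layers. For the same reason the threshold here is a different parameter, as Example 1 shows. Up to an offset of one, it is the treewidth of a graph relative to a vertex set, studied in [HLMR24]. Hella [Hel96] proves that Datalog is not captured by fixed-point logic with generalised quantifiers of bounded arity, which is a qualitative relative of Theorem 4.

Lower bounds on the number of rounds in pebble games appear in [Ber14, BN16, GLNS23]. The reuse of the same constants at many levels, achieved here by the counter, was suggested by the compression arguments of the last two. Those games charge for every move. In Proposition 4, moves with fewer than $w(h)$ pebbles are free and unlimited, and each charged move may cover a constant fraction of the seed. The robust networks of [BC21] are what allow the fault to escape such a move.

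## 7 Conclusion

This paper has measured what auxiliary background knowledge and interleaving can add to Kernel Set Subsumption for function-free definite clauses. Auxiliary clauses as wide as the open width of the target make one layer sufficient, up to equivalence. For regular targets with $c$ counter arguments, any background narrower than $w(h)$ leaves a trade-off of order $\min(N,N^{c+1}/d)$ between the number of layers and the length of clauses.

The lower bound concerns the generalisation of one seed, whose Skolem constants the hypothesis may not mention. It does not prevent a covering loop from learning the target from an easier seed and then using it as background. It also does not cover function symbols, disjunction or negation as failure. Whether the same threshold holds for backgrounds with stratified negation remains open.
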